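# Beyond the Smallest Tolerance: Pareto Active Learning With Exact Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to identify an $\boldsymbol\epsilon$-accurate Pareto set of a multi-output Gaussian process (GP) from noisy evaluations. The tolerance $\boldsymbol\epsilon$ is a vector, but the known bounds for continuous design spaces use only its smallest entry and are infinite when that entry is zero. We ask how many objectives can be *exact*, that is, have zero tolerance. One can be exact under every continuous prior. Under a Matérn-$\nu$ prior in any dimension, two can be exact if $\nu<1$ and cannot if $\nu>1$, so roughness helps the learner. For the squared exponential kernel, the optimal sample complexity is the inverse square of the *second* smallest tolerance, up to logarithms. For correlated Brownian objectives, we give matching upper and lower bounds in terms of cone exponents. In particular, two independent Brownian objectives can be exact at polynomial cost, while three cannot be exact at any finite cost.

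## 1 Introduction

The objectives of a design problem rarely deserve equal precision. An engineer may concede a little speed but no reliability, and a clinician may concede a little convenience but no safety. Pareto active learning (PAL) expresses such preferences through a vector $\boldsymbol\epsilon=(\epsilon^1,\dots,\epsilon^m)$ of tolerances. The learner evaluates an unknown function $f$ under noise. It must return designs that cover all trade-offs up to $\boldsymbol\epsilon$, none of which can be improved by $2\boldsymbol\epsilon$.

Nika, Elahi, Ararat and Tekin (2025) brought this problem to compact metric spaces. Their definitions allow every $\boldsymbol\epsilon\in\mathbb R^m_+$, but their termination condition and both of their bounds depend on $\min_j\epsilon^j$. This looks unavoidable, because noisy data do not reveal the exact maximizer of a continuous objective. However, their algorithm returns a union of *cells*, and a cell can contain a maximizer that the learner never locates. This suggests a question:

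> How many tolerances can be zero, and what do very small tolerances cost?

**Main contribution.** We answer this question for the standard kernel families, allowing correlated objectives.

- One objective can always be exact. For Matérn priors, a second exact objective is possible for $\nu<1$ and impossible for $\nu>1$ (Theorem 1). The reason is that the Pareto front of two rough objectives has zero length.
- For the squared exponential kernel, the smallest tolerance does not affect the rate. The optimal complexity is $\tilde\Theta(\epsilon_{(2)}^{-2})$, where $\epsilon_{(2)}$ is the second smallest tolerance (Theorem 2).
- For Brownian priors, a set $J$ of objectives can be exact at polynomial cost if and only if a cone exponent $\kappa_J$ is less than one. For $\kappa_J\ne1$ we find the optimal rate for every pair of tolerance levels (Theorem 3).

For example, two independent Brownian objectives with tolerances $\eta\le\epsilon$ require
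$$\tilde\Theta\big(\min\{\eta^{-1}\epsilon^{-5/3},\ \epsilon^{-10/3}\}\big)$$
evaluations. The bound of Nika et al. is about $\eta^{-4}$. All our lower bounds hold on average over the prior, against arbitrary adaptive policies.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes the algorithm for Brownian priors. Section 5 states the results and Section 6 concludes. The appendix contains the proofs.

## 2 Related Work

### 2.1 Pareto set identification

Zuluaga et al. (2016) introduced $\boldsymbol\epsilon$-accurate Pareto sets for finite design spaces. On a finite space without ties, even the exact Pareto set can be learned (Auer et al., 2016; Kone et al., 2023; Nguyen et al., 2026). This rests on positive gaps between designs, which a continuum does not have. We know of no earlier guarantee with a zero tolerance on a continuous space.

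| Work | Design space | Noise | Exact objectives |
|---|---|---|---|
| Auer et al. (2016) | Finite | Yes | All, given positive gaps |
| Herzel et al. (2019) | Combinatorial | No | One, with polynomial output size |
| Nika et al. (2025) | Compact | Yes | None |
| This paper | Compact | Yes | One always, two for rough Matérn priors |

### 2.2 Partially exact approximation

Our question has a deterministic counterpart. Extending Papadimitriou and Yannakakis (2000), Herzel et al. (2019) showed that an approximate Pareto set of polynomial size can be exact in one objective, but in general not in two. Bazgan et al. (2023) refined this picture. The existence step in Theorem 1(a) adapts their construction. Their obstruction to two exact objectives is the size of the answer. Our answers may be infinite, and the obstruction we find is statistical.

### 2.3 Adaptive discretization and rough paths

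Our algorithm uses the tree search of Shekhar and Javidi (2018) and the phases of Nika et al. (2025). The scarcity of near-maximizers of a scalar Brownian path was exploited by Grill et al. (2018) and Wang et al. (2020). Lemma 5 is a version for minima of several coordinates. Pareto points of planar Brownian motion are cone points, whose dimension was found by Evans (1985). Bounding the probability of a near tie by shifting one random coefficient is the idea behind the isolating lemma of Beier and Vöcking (2006).

## 3 Background and formulation

Let $\mathcal X$ be a compact metric space, $m\ge2$, and $\boldsymbol\epsilon\in[0,1]^m\setminus\{0\}$. We write $\preceq$ for the coordinatewise order, $\mathbf 1$ for the all-ones vector, and $e_j$ for the unit vectors. Constants $c,C>0$ may depend on the prior and the noise level, and in upper bounds also on $\delta$. They never depend on $\boldsymbol\epsilon$.

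### 3.1 Multi-objective optimization

Let $f:\mathcal X\to\mathbb R^m$ be continuous. All objectives are maximized.

**Definition 1.** A design $z$ *covers* $x$ if $f(x)\preceq f(z)+\boldsymbol\epsilon$. It is *bad* if $f(z)+2\boldsymbol\epsilon\preceq f(y)$ for some $y$. A set is *$\boldsymbol\epsilon$-accurate* if it has no bad design and every design is covered by one of its members.

This is equivalent to Definitions 3–5 of Nika et al. (2025). It suffices to cover the Pareto optimal designs, and accuracy is preserved when $\boldsymbol\epsilon$ increases.

For compact $A\subseteq\mathcal X$ and non-empty $J\subseteq[m]$, define
$$\Gamma_{A,J}(u)=\max_{y\in A}\min_{j\in J}\big(f^j(y)-u^j\big).$$
This function of $u$ is $1$-Lipschitz in the maximum norm.

### 3.2 Prior knowledge on $f$

The function $f$ is a zero-mean GP with continuous paths and known law. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2I_m)$ noise, with $\sigma>0$.

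A policy with budget $T$ makes at most $T$ adaptive, possibly randomized evaluations. It may return any subset of $\mathcal X$, subject only to measurability of the events we consider. Let $T^*(\boldsymbol\epsilon,\delta)\le\infty$ be the least budget with which some policy returns an accurate set with probability at least $1-\delta$. The probability includes the draw of $f$.

We call $\boldsymbol\epsilon$ *learnable* if $T^*(\boldsymbol\epsilon,\delta)<\infty$ for every $\delta>0$. By truncation, allowing almost surely finite stopping times gives the same notion.

The named priors below have covariance $\Sigma\,k(x,y)$, where $\Sigma$ is any positive definite $m\times m$ matrix.

- *Matérn-$\nu$:* $\mathcal X=[0,1]^D$, and $k$ has spectral density proportional to $(\ell^{-2}+|\xi|^2)^{-\nu-D/2}$.
- *Squared exponential:* $\mathcal X=[0,1]^D$ and $k(x,y)=e^{-|x-y|^2/(2\ell^2)}$.
- *Brownian:* $\mathcal X=[0,1]$ and $k(x,y)=\min\{x,y\}$.

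For $\varphi$ in the Cameron–Martin space, let $Z_\varphi\sim\mathcal N(0,\|\varphi\|^2)$ be its Paley–Wiener variable. The Cameron–Martin formula is
$$\mathbb P(f\in\mathcal A+\varphi)=\mathbb E\big[1_{\mathcal A}(f)\,e^{-Z_\varphi-\|\varphi\|^2/2}\big].\tag{1}$$

### 3.3 Cone exponents

Let $W$ be a Brownian motion with covariance $\Sigma$. For every non-empty $J\subseteq[m]$ there is $p_J>0$ such that
$$\mathbb P\Big(\min_{j\in J}W^j(x)<a\ \text{ for all }x\le u\Big)\asymp\min\{1,(a/\sqrt u)^{p_J}\}.\tag{2}$$
For $a\le1\le u\le2$, the lower bound persists if we also require $\|W(u)+6\cdot\mathbf 1\|_\infty<1$.

Both facts follow from the heat kernel expansion in cones of Bañuelos and Smits (1997); see Theorem B and Lemma 6 of Garbit and Raschel (2013). For $|J|\ge2$, the number $p_J(p_J+|J|-2)$ is the first Dirichlet eigenvalue of the spherical section of the whitened cone $\mathbb R^J\setminus\mathbb R^J_+$. Put
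$$\kappa_J=2-2p_J,\qquad p=p_{[m]},\qquad\kappa=\kappa_{[m]}.$$
One may think of $\kappa_J$ as the dimension of the Pareto front of $f^J=(f^j)_{j\in J}$, although the proofs do not use this interpretation. By (2), $\kappa_J$ is nondecreasing in $J$.

## 4 The Two-Gap PAL algorithm

Here the prior is Brownian and $J$ is a non-empty proper subset of $[m]$. The tolerances are
$$\epsilon^j=\eta\ \ (j\in J),\qquad \epsilon^j=\epsilon\ \ (j\notin J),\qquad 0\le\eta\le\epsilon.\tag{3}$$

**Intuition.** Nearby designs are interchangeable for the objectives outside $J$. A design can therefore be dropped if a nearby design beats it in all objectives of $J$. A cell can be returned, however uncertain its values, once it is known to contain no bad design. We refine only the cells that neither test resolves.

### 4.1 Modeling

A cell of depth $h$ is a closed dyadic interval of length $2^{-h}$. Appendix C specifies a maximal depth $H$ and a factor $\beta$. Let $V_h=\beta2^{-h/2}$, and let $h_0$ be the least depth with $V_{h_0}\le\epsilon/20$. For a cell $X$ of depth $h$, let $\hat f(X)$ be the average of $\lceil\sigma^22^h\rceil$ evaluations at its center, made when first needed.

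Let $\mathbf v$ have entries $0$ on $J$ and $\epsilon$ off $J$. For $z$ in a cell $A$ of depth $h_0$, the *global gap* and the *local gap* are
$$\Phi(z)=\Gamma_{\mathcal X,[m]}(f(z)+\mathbf v),\qquad \Psi_A(z)=\Gamma_{A,J}(f(z)).$$

The subroutine $\mathrm{Max}(A,J',u,h)$ estimates $\Gamma_{A,J'}(u)$. It starts with the list $\{A\}$. At depth $i$, it gives each listed cell $Y$ the score $\min_{j\in J'}(\hat f^j(Y)-u^j)$. If $i<h$, the next list consists of the children of the cells scoring within $4V_i$ of the best. If $i=h$, it returns the best score.

### 4.2 Discarding, covering and refining phases

Initially only $[0,1]$ is active. For $h=0,\dots,H$ and every active cell $X$ of depth $h$, compute
$$\hat\Phi=\mathrm{Max}(\mathcal X,[m],\hat f(X)+\mathbf v,h),\qquad\hat\Psi=\mathrm{Max}(A,J,\hat f(X),h).$$
Here $A$ is the ancestor of $X$ at depth $h_0$. If $h<h_0$, set $\hat\Psi=0$. Then apply the first rule that fits.

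1. *Discard* $X$ if $\max\{\hat\Phi,\hat\Psi\}>4V_h$.
2. *Accept* $X$ if $\hat\Phi<\eta-4V_h$.
3. Otherwise *refine* $X$, making its children active.

### 4.3 Termination

The algorithm stops after depth $H$, or when its budget is spent. It returns the union of the accepted cells.

## 5 Sample complexity bounds

We first determine which zero tolerances are feasible, and then give rates.

**Theorem 1.** *Let $J=\{j:\epsilon^j=0\}$.*

*(a) If $|J|=1$, then $\boldsymbol\epsilon$ is learnable under every prior with continuous paths on a compact metric space.*

*(b) If $|J|=2$ and the prior is Matérn-$\nu$, then $\boldsymbol\epsilon$ is learnable for $\nu<1$ and is not learnable for $\nu>1$.*

**Theorem 2.** *Let $\epsilon_{(2)}$ be the second smallest entry of $\boldsymbol\epsilon$, counted with multiplicity.*

*(a) For a squared exponential prior, or a Matérn prior with $\nu>1$, there is $\delta_0>0$ such that $T^*(\boldsymbol\epsilon,\delta)\ge c\,\epsilon_{(2)}^{-2}$ whenever $\delta\le\delta_0$ and $\epsilon_{(2)}$ is small enough. The bound is infinite if $\epsilon_{(2)}=0$.*

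*(b) For a squared exponential prior and every $\delta\in(0,1)$,*
$$T^*(\boldsymbol\epsilon,\delta)\le C\,\epsilon_{(2)}^{-2}\log^C(3/\epsilon_{(2)}).$$

**Theorem 3.** *Consider a Brownian prior and the tolerances (3). There is $\delta_0>0$ such that the following holds for each $\delta\in(0,\delta_0]$, all sufficiently small $\epsilon>0$, and all $\eta\in[0,\epsilon]$.*

*(a) Suppose $\kappa_J\ne1$, and let*
$$\theta=\begin{cases}\max\{\eta/\epsilon,\ \epsilon^{\kappa/(1-\kappa_J)}\},&\kappa_J<1,\\ \eta/\epsilon,&\kappa_J>1.\end{cases}$$
*Then*
$$c\,\epsilon^{-2-\kappa}\,\theta^{-1-\kappa_J}\ \le\ T^*(\boldsymbol\epsilon,\delta)\ \le\ \epsilon^{-2-\kappa}\,\theta^{-1-\kappa_J}\log^C\frac1{\epsilon\theta}.$$
*Two-Gap PAL attains the upper bound when $\theta>0$. If $\theta=0$, then $T^*(\boldsymbol\epsilon,\delta)=\infty$.*

*(b) If $\kappa_J=1$ and $\eta=0$, then $T^*(\boldsymbol\epsilon,\delta)\ge\exp(\epsilon^{-\kappa})$.*

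*Sketch of the proof of Theorem 3.* About $\epsilon^{-\kappa}$ intervals of length $\epsilon^2$ are nearly Pareto optimal. At precision $\lambda\epsilon$, the front of $f^J$ within one such interval has about $\lambda^{-\kappa_J}$ pieces. Each piece has probability about $\lambda$ of nearly tying with a design that is much better outside $J$. This gives $\epsilon^{-\kappa}\lambda^{1-\kappa_J}$ near ties, each costing $(\lambda\epsilon)^{-2}$ evaluations. As $\lambda$ decreases, they disappear if $\kappa_J<1$ and multiply if $\kappa_J>1$. For the lower bound, a second moment argument produces the near ties, and a change of measure shows that they must be resolved.

**Proposition 1.** *If $|J|=1$, then $\kappa_J=0$. If $J$ consists of two objectives with correlation $\rho$, then*
$$\kappa_J=\frac{2\arccos\rho}{\pi+\arccos\rho}\in(0,1).$$
*If $J$ contains three independent objectives, then $\kappa_J>1$.*

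**Remark 1.** When $\kappa_J<1$, exactness on $J$ costs $\tilde\Theta(\epsilon^{-2-2\kappa/(1-\kappa_J)})$. For independent Brownian objectives, one exact objective therefore costs $\tilde\Theta(\epsilon^{-2-2\kappa})$, two cost $\tilde\Theta(\epsilon^{-2-6\kappa})$, and three are impossible for small $\epsilon$. For $m=2$ we have $\kappa=2/3$, which gives the example in Section 1.

**Remark 2.** Exactness is a property of the returned region. For every design, the region contains one that is at least as good in every exact objective and nearly as good in the others. The learner need not know which member this is.

## 6 Conclusion

The smallest tolerance does not govern the cost of Pareto active learning. One objective can always be exact, and further exact objectives become possible when their joint front is thin. We have not settled learnability in the boundary cases $\nu=1$ and $\kappa_J=1$, or the optimal dependence on $\delta$. Theorem 1(b) also gives no rate for general rough Matérn priors.

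## References

- R. Adler, J. Taylor (2007). *Random Fields and Geometry.* Springer.
- P. Auer, C.-K. Chiang, R. Ortner, M. Drugan (2016). Pareto front identification from stochastic bandit feedback. AISTATS.
- R. Bañuelos, R. Smits (1997). Brownian motion in cones. *Probab. Theory Related Fields* 108.
- C. Bazgan, A. Herzel, S. Ruzika, C. Thielen, D. Vanderpooten (2023). Approximating multiobjective optimization problems: how exact can you be? arXiv:2305.15142.
- R. Beier, B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.
- K. Engel, T. Mitsis, C. Pelekis, C. Reiher (2018). Projection inequalities for antichains. arXiv:1812.06496.
- S. Evans (1985). On the Hausdorff dimension of Brownian cone points. *Math. Proc. Cambridge Philos. Soc.* 98.
- R. Garbit, K. Raschel (2013). On the exit time from a cone for Brownian motion with drift. arXiv:1311.1459.
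- J.-B. Grill, M. Valko, R. Munos (2018). Optimistic optimization of a Brownian. NeurIPS.
- A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, D. Vanderpooten (2019). One-exact approximate Pareto sets. arXiv:1908.10561.
- C. Kone, E. Kaufmann, L. Richert (2023). Adaptive algorithms for relaxed Pareto set identification. arXiv:2307.00424.
- Q. P. Nguyen, S. Gupta, B. K. H. Low, P. Jaillet, S. Venkatesh (2026). Optimistic predicate logic: rethinking multi-objective Bayesian optimization. arXiv:2612.02926.
- A. Nika, S. Elahi, Ç. Ararat, C. Tekin (2025). Beyond grids: multi-objective Bayesian optimization with adaptive discretization. TMLR; arXiv:2006.14061.
- C. Papadimitriou, M. Yannakakis (2000). On the approximability of trade-offs and optimal access of web sources. FOCS.
- S. Shekhar, T. Javidi (2018). Gaussian process bandits with adaptive discretization. *Electron. J. Stat.* 12.
- Z. Wang, V. Tan, J. Scarlett (2020). Tight regret bounds for noisy optimization of a Brownian motion. arXiv:2001.09327.
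- M. Zuluaga, A. Krause, M. Püschel (2016). ε-PAL: an active learning approach to the multi-objective optimization problem. *JMLR* 17.

# Appendix

## A The proof of Theorem 1

Let $\mathcal B$ be the family of closed balls in $\mathcal X$ with positive rational radii and centers in a fixed countable dense set.

### A.1 Preliminary results

**Lemma 1.** *If a compact accurate set exists almost surely, then $\boldsymbol\epsilon$ is learnable.*

*Proof.* The bad designs form a closed set. A compact accurate set is therefore contained in a finite union of balls from $\mathcal B$ with no bad design, and this union is accurate. Enumerate the finite unions, and let $N(f)$ be the index of the first accurate one.

Evaluate every point of the countable dense set infinitely often. These observations determine $f$, and hence $N(f)$, almost surely. By Lévy's zero–one law, the posterior mode of $N(f)$ after $T$ evaluations is correct with probability tending to one. ∎

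For $J=\{1,2\}$ and compact $A$, let
$$\mathcal W(A)=\{f^J(z):z\in A,\ \Gamma_{A,J}(f(z))=0\}$$
be the weak Pareto front of $f^J(A)$.

**Lemma 2.** *Under a Matérn prior with $\nu<1$, the set $\mathcal W(A)$ almost surely has one-dimensional Hausdorff measure zero.*

*Proof.* Consider a bounded planar set in which no point exceeds another strictly in both coordinates. Its one-dimensional Hausdorff measure is at most the sum of the Lebesgue measures of its two coordinate projections (Engel et al., 2018, Theorem 1.3). By symmetry, it suffices to show that the first projection $E$ of $\mathcal W(A)$ is null. We regard $f$ as defined on $[-1,2]^D$.

*Step 1: most scales are tame.* For a dyadic cube $Q$ of side $2^{-i}$, let $3Q$ be its concentric triple. Rescale a fixed smooth function to obtain $\phi_Q$ with values in $[0,1]$, equal to $1$ on $Q$ and supported in $3Q$. Set
$$\varphi_Q=2^{-i\nu}\phi_Qe_2,\qquad Y_Q=2^{i\nu}\operatorname{osc}_{3Q}f^1+|Z_{\varphi_Q}|.$$
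Consider a chain $Q_{n+1}\supset\dots\supset Q_{2n}$, with $Q_i$ of side $2^{-i}$. The sum $\sum_iY_{Q_i}$ is the supremum of the centered Gaussian variables
$$\sum_i2^{i\nu}\big(f^1(y_i)-f^1(y_i')\big)+\sum_i\pm Z_{\varphi_{Q_i}},\qquad y_i,y_i'\in3Q_i.$$

Let $a(s)=\min\{s^{1-\nu},s^{-\nu}\}$. Each of the two sums has variance at most
$$C+C\int_{\mathbb R^D}\Big(\sum_ia(2^{-i}|\xi|)\Big)^2|\xi|^{-D}\,d\xi.\tag{4}$$
For the first sum, use the spectral density and bound the $i$th difference of complex exponentials by $C\min\{1,2^{-i}|\xi|\}$. For the second, use
$$\|\varphi\|^2\le C\|\varphi\|_{L^2}^2+C\int|\hat\varphi(\xi)|^2|\xi|^{2\nu+D}\,d\xi,\qquad|\hat\varphi_{Q_i}(\xi)|\,|\xi|^{\nu+D}\le Ca(2^{-i}|\xi|).$$

Since $0<\nu<1$, we have $\sum_{i\in\mathbb Z}a(2^{-i}s)\le C$ and $\int a(|\xi|)|\xi|^{-D}d\xi<\infty$. Thus (4) is at most $Cn$. The same calculation gives $\|\varphi_Q\|\le C$, and Dudley's bound then gives $\mathbb EY_Q\le C$.

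Apply the Borell–TIS inequality and a union bound over the $2^{2nD}$ chains. For some constant $K$, with probability tending to one, every chain has $\sum_iY_{Q_i}\le Kn/2$. On this event, at least half the cubes of every chain are *tame*, meaning $Y_Q\le K$.

*Step 2: a density point.* Suppose $E$ has positive measure with positive probability. Define the nonincreasing function
$$G(u)=\max\{f^2(y):y\in A,\ f^1(y)\ge u\}.$$
Almost every $u\in E$ is a density point of $E$ at which $G$ is differentiable. By Fubini's theorem, Egorov's theorem and inner regularity, we can fix a level $u$, a constant $K_0$, and a compact set $\mathcal K$ of paths with $\mathbb P(\mathcal K)>0$, on which:

1. $u\in E$, and $|G(u')-G(u)|\le K_0|u'-u|$ whenever $|u'-u|\le1/K_0$;
2. $\operatorname{Leb}([u-s,u]\setminus E)/s\to0$ uniformly as $s\downarrow0$.

For $f\in\mathcal K$, choose $z\in A$ with $f^J(z)\in\mathcal W(A)$ and $f^1(z)=u$. Then $G(u')\le f^2(z)\le G(u)$ for $u'>u$, so $f^J(z)=(u,G(u))$.

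Let $\mathcal K_Q$ consist of the paths in $\mathcal K$ for which $Q$ is tame and contains such a $z$. By Step 1, there are arbitrarily large $i$ for which the cubes of side $2^{-i}$ satisfy $\sum_Q\mathbb P(\mathcal K_Q)\ge\mathbb P(\mathcal K)/4$.

*Step 3: opening a hole.* Fix such an $i$, and put $s=K2^{-i\nu}$ and $R=2KK_0+1$. For $f\in\mathcal K_Q$, let $\bar f=f+R\varphi_Q$. For large $i$,
$$\bar f^2(z)>G(u)+2K_0s\ge G(u-2s).$$
Any $y\in A$ with $f^1(y)\in[u-2s,u-s)$ lies outside $3Q$, because $Q$ is tame. Under $\bar f$, the design $z$ is therefore strictly better than $y$ in both objectives. So $E(\bar f)$ misses $[u-2s,u-s)$, and property 2 gives $\bar f\notin\mathcal K$ for large $i$.

Every maximizer of $\bar f^2$ on $A\cap\{\bar f^1\ge u\}$ lies in $3Q$. Hence a path belongs to at most $4^D$ of the sets $\mathcal K_Q+R\varphi_Q$. By (1) and tameness, each of these has probability at least $c\,\mathbb P(\mathcal K_Q)$, with $c$ independent of $i$.

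Their union thus has probability bounded away from zero. But it lies outside $\mathcal K$ and within uniform distance $R2^{-i\nu}$ of $\mathcal K$. Since $\mathcal K$ is closed, the probability of that shell tends to zero, a contradiction. ∎

### A.2 The final step of the proof of Theorem 1

Let $\epsilon=\min_{j\notin J}\epsilon^j>0$. Given $f$, cover $\mathcal X$ by balls $X_1,\dots,X_n\in\mathcal B$ on which each objective oscillates by less than $\epsilon/2$.

*Part (a).* Say $J=\{1\}$. From each ball containing a Pareto optimal design $x$, select a maximizer $z$ of $f^1$. Then $z$ covers every design in that ball. If $z$ were bad, some $y$ would satisfy $f(y)\succeq f(x)+\boldsymbol\epsilon$, contradicting optimality of $x$. The selected designs form a finite accurate set, and Lemma 1 applies.

*Part (b).* The case $\nu>1$ follows from Theorem 2(a). Let $\nu<1$ and $J=\{1,2\}$.

For disjoint $A,A'\in\mathcal B$, choose a smooth $\phi$ equal to $0$ on $A$ and $1$ on $A'$. By Lemma 2, the Lipschitz image $\Gamma_{A',J}(\mathcal W(A))$ is a null subset of $\mathbb R$. Adding $s\phi\mathbf 1$ to $f$ translates it by $s$. For almost every $s$, the translated set almost surely avoids $0$. The laws of $f$ and $f+s\phi\mathbf 1$ are equivalent. Hence, almost surely,
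$$0\notin\Gamma_{A',J}(\mathcal W(A))\quad\text{for all disjoint }A,A'\in\mathcal B.\tag{5}$$

Call $X_l$ a *rival* of $X_i$ if $\min_{X_l}f^j>\max_{X_i}f^j$ for every $j\notin J$. A ball is disjoint from each of its rivals. Consider the compact set
$$P=\bigcup_i\big\{z\in X_i:\ \Gamma_{X_i,J}(f(z))=0,\ \ \Gamma_{X_l,J}(f(z))\le0\text{ for every rival }X_l\big\}.$$

Suppose a member $z$ of the $i$th set is bad, with witness $y\in X_l$. Then $X_l$ is a rival of $X_i$, and $\Gamma_{X_l,J}(f(z))\ge0$. This value is therefore zero, contradicting (5).

Finally, let $x\in X_i$ be Pareto optimal. Choose $z\in X_i$ with $f^J(z)\succeq f^J(x)$ and $f^J(z)$ maximal in $f^J(X_i)$. Then $z$ covers $x$. If $\Gamma_{X_l,J}(f(z))>0$ for a rival $X_l$, that rival would contain a design dominating $x$. So $z\in P$. Thus $P$ is accurate, and Lemma 1 applies. ∎

## B The proof of Theorem 2

Order the objectives so that $\epsilon^1\le\dots\le\epsilon^m$.

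### B.1 Derivation of the lower bound

Under both priors, $f$ is $C^1$ and its Cameron–Martin space is dense in $C^1$. Hence every non-empty open subset of $C^1$ has positive probability.

Let $U=\{x_1\ge1/2\}$, $U'=\{x_1\le1/4\}$ and $M=\max_{U'}f^1$. Let $\mathcal G$ be the set of paths such that:

1. $\partial_1(f^1+f^2)<0$ on $U$;
2. $f^1<M$ on $\{1/4\le x_1\le1/2\}$, and $\max_Uf^1>M+1$;
3. $\min_{U'}f^j>\max_Uf^j+2$ for all $j\ge2$.

This set is open. It is non-empty, as one sees using functions of $x_1$ alone. Fix $t\in(0,1/2]$ with $t\ge\epsilon^2=\epsilon_{(2)}$.

**Lemma 3.** *If $f\in\mathcal G$ and $P$ is accurate, then $\inf_{P\cap U}f^1-M\in[-2t,3t]$.*

*Proof.* By condition 3, any $z\in U$ with $f^1(z)\le M-2t$ is bad. This proves the lower bound.

Let $x$ maximize $f^2$ on $\{f^1\ge M+2t\}$, and let $z\in P$ cover $x$. Then $f^1(z)>M$, so $z\in U$. If $f^1(z)\le M+2t$, we are done. Otherwise, decrease the first coordinate of $z$ until reaching $z'\in U$ with $f^1(z')=M+2t$. Condition 1 gives
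$$f^1(z)-f^1(z')\le f^2(z')-f^2(z)\le f^2(x)-f^2(z)\le t.\qquad∎$$

Choose $\phi e_1$ in the Cameron–Martin space with $\phi>1$ on $U'$ and $\phi<0$ on $U$. Put $\varphi=6t\phi e_1$. Adding $\varphi$ decreases the quantity in Lemma 3 by at least $6t$. So if $f$ and $f+\varphi$ both lie in $\mathcal G$, no set is accurate for both.

Take a policy with budget $T$ and error at most $\delta$. The laws of $f$ and $f+\varphi$ are within $Ct$ in total variation. When run on $f+\varphi$, the policy is therefore accurate for $f+\varphi$ with probability at least $1-\delta-Ct$.

Given $f$, the histories generated by $f$ and $f+\varphi$ have Kullback–Leibler divergence at most $CTt^2$. Pinsker's inequality yields
$$\mathbb P(f\in\mathcal G,\ f+\varphi\in\mathcal G)\le2\delta+Ct+Ct\sqrt T.$$
The left side tends to $\mathbb P(\mathcal G)>0$ as $t\to0$. With $\delta_0=\mathbb P(\mathcal G)/4$, we get $T\ge ct^{-2}$ for small $t$. Take $t=\epsilon_{(2)}$, or let $t\downarrow0$ if $\epsilon_{(2)}=0$. ∎

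### B.2 Derivation of the upper bound

By monotonicity, assume $\boldsymbol\epsilon=(0,\epsilon,\dots,\epsilon)$ with $\epsilon>0$. Write $g=f^1$, and define its ascending slope on the cube by
$$s(x)=\limsup_{y\to x}\frac{(g(y)-g(x))^+}{|y-x|}.$$

**Lemma 4.** *Almost surely there is $b>0$ such that, for all $x,y\in\mathcal X$,*
$$s(x)+s(y)+|g(x)-g(y)|\ge b|x-y|.$$

*Proof.* Bulinskaya's lemma says that a $C^1$ Gaussian field from an $n$-dimensional domain to $\mathbb R^{n+1}$, with nondegenerate one-point laws, almost surely has no zero (Adler and Taylor, 2007, Lemma 11.2.10). For open faces $F,F'$ of the cube, including its interior, apply it to:

- $(\nabla_Fg(x),\nabla_F^2g(x)w)$, with $w$ a unit tangent vector;
- $(\nabla_Fg(x),\partial_ig(x))$, with $i$ a normal coordinate;
- $(\nabla_Fg(x),\nabla_{F'}g(y),g(x)-g(y))$, with $x\ne y$.

These vectors are nondegenerate because the spectral density is positive. Hence critical points on faces are nondegenerate, have nonzero normal derivatives, and have distinct values.

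The slope is the norm of the gradient after deleting the components that point out of the cube. It is therefore lower semicontinuous. Near a zero $x_0\in F$ of $s$, we have $s(x)\ge b_0|x-x_0|$ for some $b_0>0$. On $F$, this follows from the nondegenerate Hessian. Off $F$, it follows because moving toward $F$ increases $g$ at a rate bounded below.

Suppose the lemma fails. Take convergent sequences $x_n\ne y_n$ along which the left side is $o(|x_n-y_n|)$. Their limits are zeros of $s$ with equal values of $g$, so they coincide. Then $s(x_n)+s(y_n)\ge b_0|x_n-y_n|$ for large $n$, a contradiction. ∎

*Estimation.* The paths extend to entire functions. Interpolate on the tensor Chebyshev grid of degree $n$, with errors at most $a'$ at the nodes. Taylor approximation, the Lebesgue constant of the grid, and Markov's polynomial inequality bound the $C^1$ error by $B2^{-n}+Cn^{D+2}a'$, with $B$ almost surely finite.

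Fix deterministic $b$ and $B\ge1$ such that, with probability at least $1-\delta/2$, this bound and Lemma 4 hold and every objective is $B$-Lipschitz. Set
$$r=\frac{\epsilon}{4B},\qquad a=\min\Big\{\frac\epsilon8,\frac{br}{40}\Big\}.$$
Take $n=O(\log(3/\epsilon))$ and average repeated evaluations at the nodes. With $C\epsilon^{-2}\log^C(3/\epsilon)$ evaluations, we obtain $\hat f$ such that every $\hat f^j-f^j$ is bounded by $a$ and is $a$-Lipschitz. The total failure probability is at most $\delta$.

*The output.* Return the set $P$ of designs $z$ for which no $y$ satisfies
$$\hat f^1(y)-\hat f^1(z)\ge-a|y-z|,\qquad\hat f^j(y)-\hat f^j(z)\ge2\epsilon-2a\quad(j\ge2).\tag{6}$$
A bad design has such a witness, so $P$ contains none.

Let $x$ be Pareto optimal, and let $z$ maximize $g$ within distance $r$ of $x$. Then $z$ covers $x$. Suppose $y$ satisfies (6) for this $z$, and put $d=|y-z|$. For $j\ge2$ we have $f^j(y)-f^j(z)\ge3\epsilon/2$, so $d\ge6r$. Every design within distance $r$ of $y$ beats $x$ in these objectives. Optimality of $x$ therefore gives
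$$g(y)\le\max_{|w-y|\le r}g(w)<g(x)\le g(z)\le g(y)+2ad.$$

We now use Ekeland's penalization, with $\lambda=4ad/r$. Let $x'$ maximize $g(w)-\lambda|w-x|$ over $|w-x|\le r$, and define $y'$ likewise. The last display gives $|x'-x|,|y'-y|\le r/2$. Hence $s(x'),s(y')\le\lambda$. It also gives $|g(x')-g(y')|\le2ad$, while $|x'-y'|\ge d-2r\ge d/2$.

Lemma 4 now yields $bd/2\le10ad/r$, contradicting the choice of $a$. So $z\in P$, and $P$ is accurate. ∎

## C The proof of Theorem 3

Proposition 1 gives $0<p<1$ and $p\le p_J\le1$.

For the upper bound, assume $\theta>0$ and set
$$L=\log\frac1{\epsilon\theta},\qquad H=\Big\lceil\log_2\frac{L^{C_1}}{(\epsilon\theta)^2}\Big\rceil,\qquad\beta=\beta_0\sqrt H,$$
with large constants $C_1,\beta_0$. For small $\epsilon$, we have $H\asymp L$, $h_0<H$, and
$$\epsilon\theta L^{-C_1/2}\le V_H\le\epsilon\theta L^{1-C_1/2}.\tag{7}$$

### C.1 Good events

Let $\mathcal F_1$ be the event that, for every cell of depth $h\le H$, each objective oscillates by at most $V_h$ and is estimated at the center with error at most $V_h$. We may draw the noise for all cells in advance. Gaussian tail bounds give $\mathbb P(\mathcal F_1)\ge1-\delta/4$ for large $\beta_0$.

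On $\mathcal F_1$, we have $\|\hat f(X)-f(x)\|_\infty\le2V_h$ for all $x\in X$. Also, every call to Max has $\|u\|_\infty\le4\beta$.

**Lemma 5.** *There is an event $\mathcal F_2$ of probability at least $1-\delta/4$ with the following property. On $\mathcal F_1\cap\mathcal F_2$, every call $\mathrm{Max}(A,J',u,h)$ has error at most $2V_h$ and uses at most $CH^22^h$ evaluations.*

*Proof.* Put $\psi(y)=\min_{j\in J'}(f^j(y)-u^j)$. Call $y\in A$ *$w$-optimal* if $\psi(y)\ge\max_A\psi-w$. Scores at depth $i$ have error at most $2V_i$ throughout their cells. Hence a cell containing a maximizer is always kept, which gives the error bound. Moreover, every point of a kept cell is $8V_i$-optimal.

Fix $A,J',u,w$, and extend $f$ to $[0,\infty)$. Let $\tau_1$ be the left endpoint of $A$. Let $\tau_{l+1}$ be the first time at or after $\tau_l+w^2$ at which $\psi$ is within $w$ of its running maximum since $\tau_1$. Every $w$-optimal point lies in some interval $[\tau_l,\tau_l+w^2)$.

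Call trial $l$ successful if $f^j(\tau_l+w^2)-f^j(\tau_l)>2w$ for all $j$. Given the past, this has a fixed probability $q_0>0$. If trial $l$ succeeds and ends inside $A$, no point up to $\tau_l$ is $w$-optimal. So all trials strictly between the first and last intervals containing $w$-optimal points fail.

At most $1+w^{-2}$ trials start in $A$. Except with probability $(1+w^{-2})(1-q_0)^n$, the $w$-optimal set therefore has length at most $(n+1)w^2$.

Take $w=10V_i$ and $n=\lceil CH\rceil$. Apply a union bound over $A$, $J'$, $i\le H$, and $u$ in a $V_H$-net of $[-4\beta,4\beta]^m$. There are $e^{O(H)}$ choices. An $8V_i$-optimal point for any $u$ is $10V_i$-optimal for the nearest net point. Thus at most $CHV_i^22^i\le CH^2$ cells are kept at depth $i$. Summing their costs proves the lemma. ∎

Write $\mathcal F=\mathcal F_1\cap\mathcal F_2$. For now, run the algorithm without a budget. On $\mathcal F$, the estimates $\hat\Phi$ and (for $h\ge h_0$) $\hat\Psi$ have error at most $4V_h$ throughout the cell.

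### C.2 Termination condition

**Lemma 6.** *On $\mathcal F$, the output is accurate if no cell of depth $H$ is refined.*

*Proof.* A bad design has $\Phi\ge\min\{2\eta,\epsilon\}\ge\eta$. Every design in an accepted cell has $\Phi<\eta$.

Let $x$ be Pareto optimal and lie in the cell $A$ of depth $h_0$. Choose $z\in A$ with $f^J(z)\succeq f^J(x)$ and $f^J(z)$ maximal in $f^J(A)$. Then $\Psi_A(z)=0$. Also $f(z)+\mathbf v\succeq f(x)$, strictly outside $J$. Thus $z$ covers $x$, and optimality of $x$ gives $\Phi(z)<0$. In a chain of cells through $A$ that contain $z$, no cell is discarded, so one is accepted. ∎

### C.3 Derivation of the upper bound

Let $n_h$ be the number of refined cells of depth $h$, multiplied by $1_{\mathcal F}$.

**Lemma 7.** *We have*
$$\mathbb En_h\le\begin{cases}C\beta^2V_h^{-\kappa},&h\le h_0,\\ C\beta^5\epsilon^{-\kappa}(V_h/\epsilon)^{1-\kappa_J},&h>h_0.\end{cases}$$
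*Moreover, $n_h=0$ if $8V_h<\eta$.*

*Proof.* A refined cell has $\eta-4V_h\le\hat\Phi\le4V_h$. This proves the last claim, and shows that on $\mathcal F$ its center $z$ has $|\Phi(z)|\le8V_h$.

If $h\le h_0$, then $\epsilon\le CV_h$, so $\min_j(f^j(y)-f^j(z))<CV_h$ for all $y$. Apply (2) to the independent paths on the two sides of $z$. The probability is at most $CV_h^{2p}(z(1-z))^{-p/2}$. Summing over centers gives $C2^hV_h^{2p}=C\beta^2V_h^{-\kappa}$.

Now let $h>h_0$. Let $A=[a,b]$ be the ancestor at depth $h_0$, and put $r=b-a\asymp\epsilon^2/\beta^2$. For $y\in[a-r,b+r]$ and $j\notin J$,
$$f^j(y)-f^j(z)-\epsilon\le2V_{h_0}-\epsilon<-8V_h.$$
The maximum defining $\Phi(z)$ is therefore attained outside $[a-r,b+r]$. We treat the case where it is attained on the right, since the other is symmetric. Three events must occur.

1. The outward increments of $f$ from $a-r$ and from $b+r$ always have some coordinate below $2\epsilon$. By (2), this has probability at most $C\epsilon^{2p}(b(1-a))^{-p/2}$. If one side has length less than $r$, the trivial bound suffices for that side.

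2. We have $\Psi_A(z)\le8V_h$. This event is independent of the first, and has probability at most $CV_h^{2p_J}((z-a)(b-z))^{-p_J/2}$.

3. We have $|\Gamma_{[b+r,1],[m]}(f(z)+\mathbf v)|\le8V_h$. Condition on all increments outside $[b,b+r]$. Write $f(b+r)-f(b)=\xi+c\sqrt r\,Z\mathbf 1$, with $Z$ standard normal and independent of $\xi$. Given $\xi$, this value of $\Gamma$ is a constant plus $c\sqrt r\,Z$. So the conditional probability is at most $CV_h/\sqrt r$.

Multiplying and summing over $z$ and $A$ gives
$$\mathbb En_h\le C2^h\epsilon^{2p}(V_h/\sqrt r)^{2p_J+1}\le C\beta^5\epsilon^{-\kappa}(V_h/\epsilon)^{1-\kappa_J}.\qquad∎$$

If $\theta=\eta/\epsilon$, then (7) gives $n_H=0$. Otherwise $\kappa_J<1$ and $\epsilon^{-\kappa}\theta^{1-\kappa_J}=1$. Then (7) and Lemma 7 give $\mathbb En_H\le\delta/4$, for large $C_1$ and small $\epsilon$.

By Lemmas 5 and 7, the expectation of the cost on $\mathcal F$ is at most
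$$CH^2\Big(1+\sum_{h<H}2^h\,\mathbb En_h\Big)\le L^C\epsilon^{-2-\kappa}\theta^{-1-\kappa_J}.$$
Take the budget to be $4/\delta$ times this bound. Markov's inequality and Lemma 6 show that the total failure probability is at most $\delta$. ∎

### C.4 Near ties

We turn to the lower bound. Assume $1\in J$. Fix $\lambda\in(0,1]$ such that $t=\lambda\epsilon\ge\eta$.

Pack $[1/3,2/3]$ with consecutive *blocks* $B$ of length $4\epsilon^2$. Pack the second quarter of each block with consecutive *sites* $I=[a,a+t^2]$. The middle third of a site is its *core*, and the last quarter of a block is its *window*.

For a site $I\subset B$, put $\tilde f=f-f(a)$. Let $E_I$ be the event that:

- **(E1)** $\|\tilde f\|_\infty\le5t$ on $I$, $\|\tilde f\|_\infty\le t$ on its outer thirds, and $\tilde f\succeq3t\mathbf 1$ at its midpoint;
- **(E2)** $\min_{j\in J}\tilde f^j<2t$ on $B\setminus I$;
- **(E3)** the maximum of $\tilde f^1$ on the window lies in $[0,t]$, and is attained at a point where $\tilde f^j\ge2\epsilon$ for all $j\ne1$;
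- **(E4)** $\tilde f\preceq-2\epsilon\mathbf 1$ at both ends of $B$.

Let $O_B$ be the event that the outward increments from both ends of $B$ always have some coordinate below $\epsilon$. Set
$$G_I=E_I\cap O_B,\qquad N=\sum_I1_{G_I},\qquad\mu=\mathbb EN.$$

**Lemma 8.** *With $S=\sum_{1\le n\le\lambda^{-2}}n^{(\kappa_J-3)/2}$, we have*
$$\mu\asymp\epsilon^{-\kappa}\lambda^{1-\kappa_J},\qquad\mathbb EN^2\le C(\mu^2+\mu S).$$

*Proof.* Put $q=\lambda^{2p_J+1}$. We first show that $\mathbb P(E_I)\asymp q$.

Consider the two outward stretches from $I$, one to the left end of $B$ and one to the start of the window. Both have length in $[\epsilon^2,2\epsilon^2]$. On $E_I$, their increments always have a coordinate in $J$ below $3t$. By (2), this has probability at most $C\lambda^{2p_J}$. Given the path before the window, (E3) has probability at most $C\lambda$, because a Brownian maximum has bounded density. So $\mathbb P(E_I)\le Cq$.

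For the reverse bound, (E1) has a fixed positive probability. Require the increments on both stretches to keep a coordinate in $J$ below $t$, and to end within $\epsilon$ of $-6\epsilon\mathbf 1$. By Section 3.3, this has probability at least $c\lambda^{2p_J}$. After Brownian rescaling, $\tilde f$ on the window is then a Brownian path $w$ on $[0,1]$ started in $[-8,-4]^m$.

Let $\mathcal U$ be the open set of paths such that:

- $\|w\|_\infty<9$, and every coordinate of $w(1)$ is below $-2$;
- $w^1<-2$ on the outer thirds;
- on the middle third, $\max w^1\in(-1,0)$ and $w^j>2$ for all $j\ne1$.

Its probability is bounded below uniformly over these starting points. Let $\phi$ be the trapezoid that equals $1$ on the middle third and $0$ at both ends. For $w\in\mathcal U$, the path $w+s\phi e_1$ meets all requirements on the window for an interval of $s\in[0,2]$ of length $\lambda$. The density in (1) is bounded below on $\mathcal U$. Integrating over $s$ shows that the window succeeds with probability at least $c\lambda$. Hence $\mathbb P(E_I)\ge cq$.

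The event $O_B$ is independent of $E_I$ and has probability $\asymp\epsilon^{2p}$. There are $\asymp t^{-2}$ sites, which gives the estimate of $\mu$.

Next, take two sites whose blocks are $n\ge1$ apart. Apply (2) beyond the two blocks and on the two halves of the gap between them. Independence gives
$$\mathbb P(G_I\cap G_{I'})\le Cq^2\epsilon^{2p}n^{-p}.$$
Since $p<1$, these terms sum to at most $C\mu^2$.

Finally, take two sites $n\ge1$ apart in one block, with left ends $a<a'$. The paths to the left of the first and to the right of the second contribute $Cq\epsilon^{2p}$, with the window bounded conditionally as above. The outer thirds of the gap between the sites contribute $Cn^{-p_J}$, by (2). Condition (E3) forces $|f^1(a)-f^1(a')|\le t$. Integrating over the increment on the middle third of the gap therefore contributes $Cn^{-1/2}$. Hence
$$\mathbb P(G_I\cap G_{I'})\le Cq\epsilon^{2p}n^{-p_J-1/2},$$
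which for $n=1$ follows already from the bound on $\mathbb P(G_I)$. These terms and the diagonal sum to at most $C\mu S$. ∎

### C.5 Derivation of the lower bound

**Lemma 9.** *Suppose $\mathbb P(N\ge\mu/2)\ge c_0$ and $\delta\le c_0/2$. There is $\mu_0$, depending only on $c_0,\Sigma,\sigma$, such that $\mu\ge\mu_0$ implies $T^*(\boldsymbol\epsilon,\delta)>\mu/(4t^2)$.*

*Proof.* On $G_I$, a design covering the midpoint of $I$ has $\tilde f^j\ge2t$ for $j\in J$ and $\tilde f^j>-\epsilon$ for all $j$. Conditions (E1) and (E2) exclude all points of $B$ outside the core. Condition (E4) and $O_B$ exclude all points outside $B$. So every accurate set meets the core of $I$.

Let $\varphi_I=7t\phi_I\mathbf 1$, where $\phi_I$ is the trapezoid equal to $1$ on the core and $0$ outside $I$. If $f\in G_I$, then (E1) and (E3) show that the whole core is bad for $f-\varphi_I$. It remains bad for $f-\varphi_I+\varphi_{I'}$ when $I'\ne I$, because $\varphi_{I'}$ is nonnegative and vanishes on $I$.

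Fix a policy with budget at most $\mu/(4t^2)$ and error at most $\delta$. Let $\omega$ be its history, including its random seed. Let $\mathcal A_I$ be the set of pairs $(f,\omega)$ for which $G_I$ holds, the output is accurate, and at most $t^{-2}$ evaluations fall in the interior of $I$. At most $\mu/4$ sites violate the last condition, so
$$\sum_I\mathbb P(\mathcal A_I)\ge(c_0-\delta)\mu/4\ge c_0\mu/8.\tag{8}$$

The sets $\mathcal A_I'=\{(f-\varphi_I,\omega):(f,\omega)\in\mathcal A_I\}$ are pairwise disjoint. Indeed, a common element of $\mathcal A'_I$ and $\mathcal A'_{I'}$ would give an output that meets the core of $I$ and is accurate for $f-\varphi_I+\varphi_{I'}$.

Let $x_i$ be the evaluated designs and $\zeta_i$ the noise vectors. By (1) and the Gaussian likelihood, $\mathbb P(\mathcal A_I')=\mathbb E[1_{\mathcal A_I}\Lambda_I]$, where
$$\log\Lambda_I=Z_{\varphi_I}-\frac{\|\varphi_I\|^2}2-\sum_i\frac{|\varphi_I(x_i)|^2}{2\sigma^2}-\sum_i\frac{\langle\varphi_I(x_i),\zeta_i\rangle}{\sigma^2}.$$
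Here $Z_{\varphi_I}=\int\dot\varphi_I^{\mathsf T}\Sigma^{-1}df$, which is bounded by a constant on (E1). The second term is constant, and the third is bounded on $\mathcal A_I$.

Let $M_I$ be the last sum, stopped after $\lfloor t^{-2}\rfloor$ evaluations in the interior of $I$. Given $f$, it is a stopped martingale with second moment at most $C$. Hence $\mathbb P(G_I,|M_I|>R)\le CR^{-2}\mathbb P(G_I)$. On the rest of $\mathcal A_I$, we have $\Lambda_I\ge e^{-C-R}$. Disjointness now gives
$$\sum_I\mathbb P(\mathcal A_I)\le e^{C+R}+CR^{-2}\mu.$$
Choose $R$ with $CR^{-2}\le c_0/16$. For large $\mu$, this contradicts (8). ∎

### C.6 The final step of the proof of Theorem 3

We choose $\lambda$ in three cases.

- If $\kappa_J<1$, take $\lambda=\max\{\eta/\epsilon,\ C_2\epsilon^{\kappa/(1-\kappa_J)}\}$ with $C_2\ge1$. This is at most $1$ for small $\epsilon$. Then $S\le C$ and $\mu\ge c\,C_2^{1-\kappa_J}$.
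- If $\kappa_J>1$, take any positive $\lambda\in[\eta/\epsilon,1]$. Then $S\le C\lambda^{1-\kappa_J}$ and $\mu\ge c\epsilon^{-\kappa}$.
- If $\kappa_J=1$ and $\eta=0$, take $\lambda=\exp(-\epsilon^{-\kappa})$. Then $S\le C\epsilon^{-\kappa}$ and $\mu\asymp\epsilon^{-\kappa}$.

In each case $S\le C\mu$, with a constant independent of $C_2$. Lemma 8 and the Paley–Zygmund inequality give $\mathbb P(N\ge\mu/2)\ge c_0>0$. Set $\delta_0=c_0/2$. For large $C_2$ and small $\epsilon$, we also have $\mu\ge\mu_0$. Lemma 9 then gives
$$T^*(\boldsymbol\epsilon,\delta)\ge c\,\epsilon^{-2-\kappa}\lambda^{-1-\kappa_J}.$$
In the first case, $\lambda\le C_2\theta$. In the second, take $\lambda=\theta$, or let $\lambda\downarrow0$ if $\theta=0$. This proves the lower bound in (a). The third case proves (b). ∎

## D The proof of Proposition 1

For $|J|=1$, the reflection principle gives $p_J=1$. For $|J|=2$, whitening maps the complement of the positive quadrant to a wedge of angle $\pi+\arccos\rho$. Hence $p_J=\pi/(\pi+\arccos\rho)$.

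For the last claim, monotonicity reduces the problem to exactly three independent objectives. The cone is then the complement of an octant, known as the Fichera corner. Its exponent is known numerically to be about $0.454$. We need only $p_J<1/2$, which has a short proof.

Let $u(v)=\operatorname{dist}(v,\mathbb R^3_+)$. It is homogeneous of degree one and vanishes on the positive octant. By symmetry, $u^2$ has mean $1/2$ on the unit sphere. Also, $|\nabla u|^2$ has mean $7/8$, because $|\nabla u|=1$ outside the octant. On the sphere,
$$|\nabla u|^2=u^2+|\nabla_{S^2}u|^2.$$
The spherical Rayleigh quotient of $u$ is therefore $(3/8)/(1/2)=3/4$.

The restriction of $u$ to the sphere equals $1$ on the negative octant, so it is not a Dirichlet eigenfunction. The first eigenvalue $p_J(p_J+1)$ is thus strictly less than $3/4$. Hence $p_J<1/2$ and $\kappa_J>1$. ∎
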